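\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{A Fixed Number of Inner Iterations Suffices:\\ Proximal Point Methods for Exact Transport, Barycenters and Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact Wasserstein distances and barycenters are often computed by the entropic proximal point methods IPOT and IPOT-WB, which spend a fixed number $L$ of warm-started scaling iterations on each subproblem. Their original convergence theorem assumes that the subproblem errors decay geometrically, and does not show that any fixed $L$ achieves this. We remove the assumption. Both methods converge linearly whenever $L\beta\ge C_0\|c\|$, where $\beta$ is the proximal parameter, $c$ is the cost, and $C_0$ depends only on the constraints. Thus (a) every $\beta$ admits a constant $L$, (b) every $L$, including $L=1$, admits a $\beta$, and (c) the condition involves no uniqueness, nondegeneracy or optimality gap. The result extends to multi-marginal transport and to all bounded, strictly feasible linear programs, provided the constraints are swept back and forth. For the usual cyclic sweep over three blocks it is false.
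\end{abstract}

\section{INTRODUCTION}

Comparing and averaging distributions in the Wasserstein metric are basic operations in machine learning and imaging. For discrete distributions on fixed supports, both are linear programs
\begin{equation}\label{lp}
\min_{x\in\cX}\ip cx,\qquad \cX=\mathbb R^N_+\cap\cA_0\cap\dots\cap\cA_m,
\end{equation}
where the entropic projection onto each affine space $\cA_j$ is cheap. The Sinkhorn algorithm \cite{cuturi} and iterative Bregman projections \cite{benamou} exploit this structure, but they solve a regularized problem.

Xie, Wang, Wang and Zha \cite{xie} remove the bias by placing these projections inside a proximal point loop. Their algorithms are IPOT for transport and IPOT-WB for barycenters. Building on \cite{eckstein}, their Theorem 5.2 gives linear convergence if the errors in the subproblems decay geometrically. The algorithms, however, use a fixed number $L$ of inner iterations, and the subproblems can become arbitrarily ill-conditioned as the iterates approach the boundary.

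Later work has taken two routes. The first controls the accuracy of the subproblems. Yang and Toh \cite{yang} and Chu et al.\ \cite{chu} give stopping rules that can be checked, and Hou, Tang and Toh \cite{htt} prove linear convergence of exact steps under side constraints. These results do not cover a constant number of inner iterations. The second route studies $L=1$ for two-marginal transport. Chin and Schiffer \cite{chin} identify this case with Bregman Douglas--Rachford splitting \cite{mxz}, and with annealed Sinkhorn \cite{chizat} plus momentum. The closest result to ours is that of Hou and Toh \cite[Theorem 3.1]{ht}. They prove linear convergence of this iteration, and of a relaxed version, from a positive feasible plan when $\beta$ exceeds a threshold that depends on the cost matrix, the marginals and the start. Their theorem does not cover barycenters, more than two marginals, or a prescribed $\beta$.

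Does a fixed $L$ suffice for the whole class \eqref{lp}, and for any $\beta$? We prove that it does, under the single condition
\[
L\beta\ \ge\ C_0\|c\|.
\]
The constant $C_0$ is independent of $c$, $\beta$ and $L$. In particular, the condition does not deteriorate as $c$ approaches a tie between vertices. To our knowledge this is the first convergence proof for IPOT-WB with a fixed number of inner iterations. For two-marginal transport it extends the guarantee from large $\beta$ to all $\beta$, with a condition that sees the cost only through its norm.

\section{PRELIMINARIES}

\subsection{Block Constraints and Entropic Projections}

Products, quotients, powers and logarithms of vectors are entrywise, $\|\cdot\|$ is the Euclidean norm, and $X=\diag(x)$. Let $\cA_j=\{x:A_jx=b_j\}$ with $A_j$ of full row rank, and let $V_j$ be the row space of $A_j$. Put $\cA=\bigcap_j\cA_j$ and $V=\sum_jV_j$. We take $m\ge1$ and allow $\cA_0=\mathbb R^N$.

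Throughout, $\cX$ is bounded and contains a positive vector, and $c\ge0$. The sign condition does not restrict \eqref{lp}: boundedness implies that $V$ contains a positive vector, and adding a multiple of it to $c$ shifts the objective by a constant.

We call block $j$ \emph{regular} if $A_jXA_j^\top$ is nonsingular for every $x\in\cX$. A block that prescribes a positive marginal is regular, because $A_jXA_j^\top$ is then the diagonal matrix of that marginal. Regularity concerns one block at a time, and $\cX$ may have degenerate vertices.

Let $D(x,y)=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big)$. For $y>0$, the minimizer $\Pi_jy$ of $D(\cdot,y)$ over $\cA_j\cap\mathbb R_+^N$ is the unique point of $\cA_j$ of the form $ye^v$ with $v\in V_j$. It satisfies \cite{csiszar}
\begin{equation}\label{pyth}
D(x,y)=D(x,\Pi_jy)+D(\Pi_jy,y),\qquad x\in\cA_j\cap\mathbb R^N_+ .
\end{equation}
The same facts hold for the projection $\Pi$ onto $\cX$, with $V$ in place of $V_j$.

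\subsection{Entropic Proximal Point Method}

An exact proximal step from $y$ minimizes $\ip cx+\beta D(x,y)$ over $\cX$, and its result is $\Pi(ye^{-c/\beta})$. After $t\ge1$ exact steps from $x^0>0$ one is therefore at $\bx(t)$, where
\[
\bx(\tau)=\Pi(x^0e^{-\tau c/\beta}),\qquad \tau\ge0 .
\]
We write $x^*$ for the minimizer of $D(\cdot,x^0)$ over the optimal set of \eqref{lp}. It is the limit of this path.

\section{PROXIMAL POINT METHOD WITH FIXED INNER WORK}

One inner iteration, or \emph{sweep}, projects onto block $0$ and then visits the other blocks back and forth:
\[
S=\Pi_1\Pi_2\cdots\Pi_{m-1}\Pi_m\Pi_{m-1}\cdots\Pi_2\Pi_1\,\Pi_0 .
\]
For two blocks this is the ordinary alternation $S=\Pi_1\Pi_0$. Each proximal step applies $L$ sweeps to $x^te^{-c/\beta}e^{v^t}$. The warm start $v^t=\log(x^t/x^{t-1})+c/\beta$ is the total scaling found in the previous step, and $v^0=0$. Hence the algorithm is
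\begin{equation}\label{alg}
x^1=S^L\big(x^0e^{-c/\beta}\big),\qquad x^{t+1}=S^L\big((x^t)^2/x^{t-1}\big)\quad(t\ge1).
\end{equation}
For transport with $L=1$, this momentum form appears in \cite{chin}. The part of the warm start that lies in $V_0$ need not be stored, since $\Pi_0$ erases it. With the row and column constraints as blocks $0$ and $1$, and $x^0=\one\one^\top$, iteration \eqref{alg} is exactly IPOT.

We call $x^0$ \emph{admissible} if $x^\circ=Sx^0$ is feasible and $S\big((x^\circ)^2/x^0\big)=x^\circ$. This says that for $c=0$ all iterates $x^t$, $t\ge1$, equal one feasible point. Every positive feasible point is admissible. So is the start of IPOT, because one sweep maps any positive rank-one matrix to the product of the marginals.

\section{WASSERSTEIN BARYCENTERS AND OTHER INSTANCES}\label{inst}

\paragraph{Barycenters.} Given positive probability vectors $p_k\in\mathbb R^n$ and positive weights $\lambda_k$ with sum one, we minimize $\sum_k\lambda_k\ip{C}{\Gamma_k}$ over nonnegative matrices $\Gamma_k$. Block $0$ requires that $\Gamma_k\one$ be the same vector for all $k$. Block $1$ requires $\Gamma_k^\top\one=p_k$. In the variable $x=(\lambda_k\Gamma_k)_k$, the divergence $D$ is the weighted divergence used by IPOT-WB. With $H_k=e^{-C/\beta}\odot\Gamma_k$, a sweep reads
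\[
q\leftarrow\prod_k(H_kb_k)^{\lambda_k},\qquad a_k\leftarrow\frac q{H_kb_k},\qquad b_k\leftarrow\frac{p_k}{H_k^\top a_k}.
\]
After $L$ sweeps one sets $\Gamma_k\leftarrow\diag(a_k)H_k\diag(b_k)$ and keeps $b_k$. This is what we mean by IPOT-WB. The pseudocode in \cite{xie} lists the update of $q$ last. We compute $q$ from the current kernels, so that the inner loop is the projection method of \cite{benamou} prescribed in their text.

Block $1$ is regular. Block $0$ is not, which is why our theorem assumes nothing about it. The start $\Gamma_k=\one\one^\top$ is admissible, since a sweep maps any family of positive matrices, each with identical rows, to $(\one p_k^\top/n)_k$.

\paragraph{Multi-marginal transport.} Take one block for each positive marginal. All blocks are regular and the all-ones tensor is admissible.

\paragraph{General linear programs.} Since $\cX$ is not a cone, some equation has a nonzero right-hand side. Adding multiples of it to the others makes all right-hand sides nonzero. Each single equation is then a regular block, and projecting onto it is a scalar root-finding problem.

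\section{THEORETICAL ANALYSIS}

The main theorem makes no assumption on the errors in the subproblems.

\begin{theorem}\label{main}
Let blocks $1,\dots,m$ be regular and let $x^0>0$. There is a constant $C_0$, depending only on the blocks and on $x^0$, with the following property. Suppose that $c\ge0$, $\beta>0$ and the integer $L\ge1$ satisfy one of the conditions
\begin{enumerate}
\item[(a)] $L\ge C_0(1+\|c\|/\beta)$;
\item[(b)] $x^0$ is admissible and $L\ge C_0\|c\|/\beta$.
\end{enumerate}
Then there are $M<\infty$ and $q\in(0,1)$ such that the iterates \eqref{alg} satisfy
\[
\|x^t-x^*\|\le Mq^t\qquad\text{for all }t .
\]
\end{theorem}

The examples above give the following consequence.

\begin{corollary}
Fix positive marginals, and positive weights in the barycenter case. There is $C_0$ such that IPOT, IPOT-WB and the multi-marginal iteration of Section \ref{inst}, started from all-ones plans, converge linearly to an exact solution for all $c\ge0$, $\beta>0$ and $L\ge1$ with $L\beta\ge C_0\|c\|$.
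\end{corollary}

The exact solution of the subproblem at $x^t$ is $\bx(t+1)$, which also tends to $x^*$ linearly. So the distance from each iterate to the solution of its subproblem decays geometrically, and this is now a conclusion.

Some restriction on the start is needed in (b). For $L=1$, an example of Ma with an infeasible start fails for every $\beta$; see \cite[Remark 3.1]{ht}. The backward half of the sweep is needed too, as the next result shows. It is an entropic counterpart of the divergence of three-block ADMM \cite{chyy}.

\begin{proposition}\label{neg}
For every $L$ there are three regular blocks, a positive feasible start and a cost $c\ge0$ for which iteration \eqref{alg}, run with the cyclic sweep $S=\Pi_2\Pi_1\Pi_0$, has no feasible limit point for any $\beta>0$.
\end{proposition}

The proofs are in the appendix. The proof of Theorem \ref{main} has four parts.
\begin{enumerate}
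\item The curve $\log\bx(\tau)$ is a straight line plus a term whose total variation is bounded independently of the cost.
\item An energy, in which the subproblem error has weight $L$, stays small once it is small. The constants do not depend on $L$.
\item This energy becomes small after a bounded number of proximal steps, although the rapidly decaying coordinates may be far from the exact path on a logarithmic scale.
\item A second energy forces exponential decay of the coordinates that vanish at $x^*$.
\end{enumerate}

Several ingredients have earlier sources. Symmetric sweeps are the standard remedy for multi-block ADMM \cite{lst}. The asymptotics of the exact path for a fixed cost are due to Cominetti and San Mart\'in \cite{csm}. Maximum-weight bases come from the analysis of interior point methods \cite{mot}. Identity \eqref{three} is a perturbed form of the three-point inequality for gradient steps \cite{bt}, and Lemma \ref{inner}(v) is akin to the rate for Sinkhorn in \cite{wang}. Hou and Toh \cite{ht} also compare the iterates with the exact path and use a linearized contraction of the residuals.

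\section{CONCLUSION}

A constant number of warm-started sweeps, proportional to $\|c\|/\beta$, makes the entropic proximal point method converge linearly on transport problems, barycenter problems and general linear programs. We have not made $C_0$ explicit, and our proof may give a constant that grows quickly with the dimension. The rate constants $M$ and $q$ depend on $c$, $\beta$ and $L$. We also do not prove that linear growth of $L$ in $\|c\|/\beta$ is necessary.

\begin{thebibliography}{99}\small
\bibitem{bt} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 2009.
\bibitem{benamou} J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna and G. Peyr\'e. Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.} 37, 2015.
\bibitem{chyy} C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. \emph{Math. Program.} 155, 2016.
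\bibitem{chin} S. J. K. Chin and M. Schiffer. Annealed Sinkhorn with momentum: certified unregularized optimal transport in linear memory. arXiv:2609.33814, 2026.
\bibitem{chizat} L. Chizat. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620, 2024.
\bibitem{chu} H. T. M. Chu, L. Liang, K.-C. Toh and L. Yang. An efficient implementable inexact entropic proximal point algorithm for a class of linear programming problems. \emph{Comput. Optim. Appl.} 85, 2023.
\bibitem{csm} R. Cominetti and J. San Mart\'in. Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Math. Program.} 67, 1994.
\bibitem{csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 1975.
\bibitem{cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NIPS}, 2013.
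\bibitem{eckstein} J. Eckstein. Approximate iterations in Bregman-function-based proximal algorithms. \emph{Math. Program.} 83, 1998.
\bibitem{hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{htt} D. Hou, T. Tang and K.-C. Toh. A Bregman proximal point method with bound identification for linearly constrained optimal transport. arXiv:2612.15463, 2026.
\bibitem{ht} D. Hou and K.-C. Toh. A logarithmic-dual-update Bregman ADMM for optimal transport. arXiv:2610.08087, 2026.
\bibitem{lst} X. Li, D. Sun and K.-C. Toh. A block symmetric Gauss--Seidel decomposition theorem for convex composite quadratic programming and its applications. \emph{Math. Program.} 175, 2019.
\bibitem{mxz} S. Ma, L. Xiao and R. Zhao. Bregman Douglas--Rachford splitting method. Preprint, 2025.
\bibitem{mot} R. D. C. Monteiro, J. W. O'Neal and T. Tsuchiya. Uniform boundedness of a preconditioned normal matrix used in interior-point methods. \emph{SIAM J. Optim.} 15, 2004.
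\bibitem{stewart} G. W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.} 112, 1989.
\bibitem{todd} M. J. Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.} 38, 1990.
\bibitem{wang} G. Wang. Almost-sharp $O(k^{-1}\log k)$ convergence rate for the Sinkhorn algorithm in the asymptotically scalable case. arXiv:2604.26265, 2026.
\bibitem{xie} Y. Xie, X. Wang, R. Wang and H. Zha. A fast proximal point method for computing exact Wasserstein distance. arXiv:1802.04307, 2018.
\bibitem{yang} L. Yang and K.-C. Toh. Bregman proximal point algorithm revisited: a new inexact version and its inertial variant. \emph{SIAM J. Optim.} 32, 2022.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{main}}

\subsection{Notation and Basic Facts}

We replace $c$ by $c/\beta$, so that $\beta=1$, and put $R=\|c\|$. Until Section \ref{ratesec}, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and constants called $C$, depend only on the blocks and $x^0$. Subscripts indicate further dependence.

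Let $W=V_1+\dots+V_m$, with orthogonal projection $P_W$. We write $\theta\equiv\theta'$ if $\theta-\theta'\in V_0$, and we fix a linear map $\Lambda:V\to W$ with $\Lambda v\equiv v$. Put $\|w\|_G^2=\ip w{Gw}$ and $\varphi(a)=e^a-1-a$. Then
\begin{equation}\label{phi}
D(x,xe^p)=\sum_ix_i\varphi(p_i),\qquad e^a\le2\varphi(a)+2,\qquad |a|\le\varphi(a)+1 .
\end{equation}
We use two classical results.
\begin{itemize}
\item[(W)] (Dikin, Stewart, Todd; see \cite{stewart,todd}.) For a fixed subspace $U$, the projection onto $U$ that is orthogonal for $\ip\cdot{Y\cdot}$ has Euclidean norm bounded uniformly over all positive diagonal $Y$.
\item[(H)] (Hoffman \cite{hoffman}.) For a fixed matrix $G$, every feasible system $Gv\le h$ has a solution with $\|v\|\lesssim_G\|\min(h,0)\|$. In particular, for a fixed subspace $U$, an index set $I$ and $v\in U$, some $v'\in U$ has $v'_I=v_I$ and $\|v'\|\lesssim_U\|v_I\|$.
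\end{itemize}

To eliminate block $0$, put $u(\theta)=\Pi_0e^\theta$. For $y\ge0$, define a symmetric matrix $H(y)$ by
\[
\|g\|^2_{H(y)}=\min_{v\in V_0}\sum_iy_i(g_i+v_i)^2 .
\]
It is monotone and homogeneous in $y$, and $0\preceq H(y)\preceq Y$.

\begin{lemma}\label{basic}
(i) For $y>0$, $\|y-\Pi y\|\lesssim\dist(y,\cA)$ and $\|y-\Pi_0y\|\lesssim\dist(y,\cA_0)$. In particular $\|y-\Pi y\|\lesssim\|P_W(y-x)\|$ if $y\in\cA_0$ and $x\in\cX$.

(ii) The maps $H$ and $\log u$ are Lipschitz. Moreover $u'=H(u)$ and $\|u''[g,g]\|\lesssim\|g\|^2_{H(u)}$.
\end{lemma}

\begin{proof}
(i) By the mean value theorem, $y-\Pi y=Zv$ with $v=\log y-\log\Pi y\in V$ and $Z$ positive diagonal. Let $Q$ be the $Z$-orthogonal projection onto $V$. Then $Q^\top$ fixes $Zv$ and vanishes on $V^\perp$. So $y-\Pi y=Q^\top(y-x)$ for every $x\in\cA$, and (W) applies. The proof for $\Pi_0$ is the same.

(ii) For $y>0$, let $Q_0$ be the $Y$-orthogonal projection onto $V_0$ and $P=I-Q_0$. Then $H(y)=YP=P^\top Y$, and the minimum defining $H(y)$ is attained at $g+v=Pg$. Using this vector as a competitor for $y'$ gives
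\[
\|g\|^2_{H(y')}-\|g\|^2_{H(y)}\lesssim\|y'-y\|\,\|g\|^2 .
\]
The bound extends to $y\ge0$, because $H(y+\eps\one)$ decreases to $H(y)$. Differentiating the relations $u(\theta)\in\cA_0$ and $\log u(\theta)\equiv\theta$ gives, at $y=u(\theta)$, the formulas $(\log u)'=P$ and $(\log u)''[g,g]=-Q_0(Pg)^2$. Hence $u'=YP$ and $u''[g,g]=P^\top Y(Pg)^2$. Now use (W).
\end{proof}

It follows that for $x\in\cX$ the function $D(x,u(\theta))=\min_{v\in V_0}D(x,e^{\theta+v})$ is convex in $\theta$, with gradient $u(\theta)-x$ and Hessian $H(u(\theta))$.

The rest of a sweep is described by $\psi(y)=\log\big((\Pi_1\cdots\Pi_m\cdots\Pi_1y)/y\big)\in W$.

\begin{lemma}\label{lin}
There is a smooth family $K(x)$, $x\in\cX$, of symmetric positive semidefinite matrices with range $W$ and $KXK\preceq K$, such that
\[
\psi(y)=-K(x)(y-x)+O_M(\|y-x\|^2)
\]
whenever $x\in\cX$ is positive and $D(x,y)\le M$.
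\end{lemma}

\begin{proof}
Let $K_j=A_j^\top(A_jXA_j^\top)^{-1}A_j$ for $j\ge1$. By regularity and the implicit function theorem, $\log(\Pi_jy/y)$ extends smoothly to a neighborhood of the compact set $\cX$. It vanishes on $\cX$ and has derivative $-K_j$ there. Hence $\psi$ also extends smoothly. Put
\[
U_0=I,\qquad U_j=(I-XK_j)U_{j-1},\qquad K=\sum_{j=1}^mU_{j-1}^\top K_jU_{j-1}.
\]
By induction on $j$, $\ip r{Kr}=0$ holds exactly when $K_jr=0$ for all $j$. So $K$ has range $W$.

For $x>0$, the identity $(I-XK_j)^\top X^{-1}(I-XK_j)=X^{-1}-K_j$ telescopes to $U_m^\top X^{-1}U_m=X^{-1}-K$. Thus $K\preceq X^{-1}$, which gives $KXK\preceq K$, on all of $\cX$ by continuity. The derivative of $\Pi_1\cdots\Pi_m\cdots\Pi_1$ at $x$ is $XU_m^\top X^{-1}U_m=I-XK$. So $\psi'(x)=-K$, and the expansion holds when $\|y-x\|$ is below a fixed constant.

For other $y$ it suffices to show $\psi(y)=O_M(1)$. By \eqref{pyth}, every intermediate point $y'$ of the sweep has $D(x,y')\le M$. By \eqref{phi}, $x_i|\log(y_i'/x_i)|\le M+x_i$. So each logarithmic correction $v\in V_j$ has $\|Xv\|\lesssim_M1$. Regularity gives $\|v\|^2\lesssim\ip v{Xv}$, whence $\|v\|\lesssim_M1$.
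\end{proof}

Let $B(x)$ be the inverse of $K(x)$ on $W$. It is Lipschitz in $x$, and
\begin{equation}\label{B}
\|w\|^2_{H(x)}\le\|w\|^2_{B(x)}\asymp\|w\|^2\qquad(w\in W,\ x\in\cX).
\end{equation}

Define $\cT\theta=\theta+\psi(u(\theta))$, so that $\cT\theta\equiv\log Se^\theta$. Put $\theta^0=\log x^0$, $g^0=-c$, and
\[
\theta^{t+1}=\cT^L(\theta^t+g^t),\qquad g^{t+1}=\theta^{t+1}-\theta^t,\qquad u^t=u(\theta^t).
\]
By induction, $\theta^t\equiv\log x^t$, $g^t\in-c+W$ and $\Pi u^t=\bx(t)$.

\subsection{The Exact Path}

Let $\ell(\tau)=\log\bx(\tau)$ and $\xi^t=\ell(t+1)-2\ell(t)+\ell(t-1)$.

\begin{lemma}\label{path}
There is $s\in c+V$ with $s\ge0$ such that the following hold.
\begin{enumerate}
\item[(i)] $\ell(\tau)=-\tau s+O(1)$ for all $\tau\ge0$, and $\|s\|\lesssim R$.
\item[(ii)] There are $a_t\ge0$ with $\sum_ta_t\lesssim1$, $\|\bx(t+1)-\bx(t)\|\le a_t$ and $\bx(t+1)\le(1+a_t)\bx(t)$.
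\item[(iii)] $\|\xi^t\|\lesssim\min(R^2,t^{-2})$ for $t\ge1$.
\item[(iv)] $\bx(\tau)\to x^*$ exponentially fast, and $x_i^*=0$ exactly when $s_i>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in\cX$ be positive and let $Q$ be the $X$-orthogonal projection onto $V$. We first show that
\begin{equation}\label{Q}
\|Qf^n\|\lesssim\max_{i,k:\,x_i\le x_k}\frac{x_i}{x_k}|f_i-f_k|^n+\max_kx_k|f_k|^n
\end{equation}
if $n=1$, or if $n=2$ and $Xf\perp V$.

Write $\cA=\{Ax=b\}$ with $A$ of full row rank. Choose a column basis $\mathcal B$ that maximizes $\prod_{k\in\mathcal B}x_k$. Normalize so that $A_{\mathcal B}=I$, with rows indexed by $\mathcal B$. By basis exchange, $A_{ki}\ne0$ implies $x_i\le x_k$. Only finitely many normalized systems occur, so $b_k\ne0$ implies $x_k\gtrsim1$. In both cases of \eqref{Q},
\[
(AXf^n)_k=\sum_iA_{ki}x_i(f_i-f_k)^n-(-1)^nb_kf_k^n .
\]
Let $y_k=(AXf^n)_k/x_k$ on $\mathcal B$ and $y=0$ elsewhere. Then $\|y\|$ is at most a constant times the right side of \eqref{Q}. Also $AXy=AXf^n$, so $Qf^n=Qy$, and (W) proves \eqref{Q}.

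Now take $x=\bx(\tau)$. Since $\ell'\in-c+V$ and $X\ell'\perp V$, we have
\[
\ell'=-(I-Q)c,\qquad \ell''=-Q(\ell')^2 .
\]
Hence $\|\ell'\|\lesssim R$ and $\|\ell''\|\lesssim R^2$. From $\ell-\log x^0\in-\tau c+V$ we get $\tau\ell'=(I-Q)(\ell-\log x^0)$. Inequality \eqref{Q} with $f=\log x$ gives $Q\ell=O(1)$. Therefore
\begin{equation}\label{homog}
\tau\ell'=\ell+O(1).
\end{equation}
So $(\ell/\tau)'=O(\tau^{-2})$, the limit $s=-\lim\ell(\tau)/\tau$ exists, and $\gamma(\tau)=\ell(\tau)+\tau s$ is $O(1)$. Clearly $s\in c+V$, and $s\ge0$ because $\cX$ is bounded. This proves (i).

By \eqref{homog} and \eqref{Q} with $n=2$ and $f=\tau\ell'$, we have $\tau^2\|\ell''\|\lesssim1$. This proves (iii), using (i) for $t=1$.

Next, $\gamma'=Qs$. By (i), $x_i\le x_k$ implies $x_i/x_k\lesssim e^{-\tau|s_i-s_k|}$. So \eqref{Q} gives
\[
\|\gamma'(\tau)\|\lesssim\sum_{i,k}|s_i-s_k|e^{-\tau|s_i-s_k|}+\sum_ks_ke^{-\tau s_k}.
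\]
Each term has integral at most one. Thus $\gamma$ and $\bx=e^\gamma e^{-\tau s}$ have total variation $O(1)$, which gives (ii). Both converge exponentially, and the limit of $\bx$ vanishes exactly where $s>0$. This limit is therefore optimal. Finally, every optimal $x$ satisfies
\[
D(\bx(\tau),x^0)\le\tau\ip s{\bx(\tau)}+D(\bx(\tau),x^0)\le D(x,x^0),
\]
so the limit is $x^*$.
\end{proof}

\subsection{One Subproblem}

Fix a positive $\bx\in\cX$ and let $F(\theta)=D(\bx,u(\theta))$, $B=B(\bx)$ and $H=H(\bx)$. Sublevel sets of $D(\bx,\cdot)$ are uniformly bounded. So if $F(\theta)\le M$ and $\|v\|\le M$, then
\begin{equation}\label{smooth}
\|u(\theta)-\bx\|^2\lesssim_MF(\theta),\qquad F(\theta+v)\lesssim_MF(\theta)+\|v\|^2 .
\end{equation}
Given $\theta_0\in\log\bx+V$, put $\theta_l=\cT^l\theta_0$, $r_l=u(\theta_l)-\bx$ and $\delta_l=\theta_{l+1}-\theta_l$.

\begin{lemma}\label{inner}
(i) $F(\theta_l)-F(\theta_{l+1})\gtrsim\min(1,\|r_l\|^2)$. Moreover, there are constants $\eps_0,M_0>0$ such that $\|r_l\|\le\eps_0$ implies $F(\theta_l)\le M_0$.

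Suppose now that $F(\theta_0)\le M$.

(ii) $|\log u_i(\theta_0)|\lesssim_M1+|\log\bx_i|$ for every $i$.

(iii) Let $\eta\in\theta_0+W$, $w_l=\theta_l-\eta$ and $\Delta_l=F(\eta)-F(\theta_l)+\ip{r_l}{w_l}\ge0$. Then
\begin{multline}\label{three}
F(\theta_{l+1})-F(\eta)+\tfrac12\|w_{l+1}\|_B^2-\tfrac12\|w_l\|_B^2\\
=-\Delta_l-\tfrac12\|\delta_l\|^2_{B-H}+O_M\big((\|w_l\|+\|r_l\|)\|r_l\|^2\big).
\end{multline}

(iv) For $\eta\in\theta_0+V$ and $n\ge1$,
\[
\|\theta_n-\theta_0\|^2+nF(\theta_n)\lesssim_M\dist(\theta_0-\eta,V_0)^2+nF(\eta)+F(\theta_0).
\]

(v) $F(\theta_n)\lesssim_M(\log n)^2/n$ for $n\ge2$.
\end{lemma}

\begin{proof}
(i) Suppose the decrease $\eps$ is at most $1$. By \eqref{pyth} and $D(y',y)\ge\|\sqrt{y'}-\sqrt y\|^2$, all intermediate points of the sweep lie within $O\big(\sqrt\eps(1+\|r_l\|^{1/2})\big)$ of $u(\theta_l)$. Each $\cA_j$ contains one of them. Lemma \ref{basic}(i) gives $\|r_l\|\lesssim\sqrt\eps(1+\|r_l\|^{1/2})$, so $\|r_l\|^2\lesssim\eps$.

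Write $\bx$ as a convex combination of the vertices of $\cX$, and let $x'$ be a vertex of largest weight. Then $\bx\gtrsim1$ on the support of $x'$. If $r_l$ is small, the same holds for $u(\theta_l)$, and \eqref{pyth} gives $F(\theta_l)\le D(x',u(\theta_l))\lesssim1$.

(ii) Some vertex $x'$ with $x_i'>0$ has weight $\gtrsim\bx_i$ in that combination. Then
\[
D(x',u(\theta_0))=D(x',\bx)+F(\theta_0)\lesssim_M1+|\log\bx_i|.
\]
Since $x_i'\asymp1$, the claim follows from \eqref{phi}.

(iii) Lemma \ref{lin} gives $\|\delta_l\|\lesssim_M\|r_l\|$ and
\begin{equation}\label{step}
P_Wr_l=-B\delta_l+O_M(\|r_l\|^2).
\end{equation}
By Taylor's formula and the definition of $\Delta_l$,
\[
F(\theta_{l+1})-F(\eta)=\ip{r_l}{w_{l+1}}-\Delta_l+\tfrac12\|\delta_l\|_H^2+O_M(\|r_l\|^3).
\]
Insert \eqref{step} and $2\ip{B\delta_l}{w_{l+1}}=\|w_{l+1}\|_B^2-\|w_l\|_B^2+\|\delta_l\|_B^2$.

(iv) Since $F$ is invariant under $V_0$, we may assume that $w_0\in W$ and $\|w_0\|\lesssim\dist(\theta_0-\eta,V_0)$. By (i), $F(\theta_l)$ is nonincreasing and $\sum_l\|r_l\|^2\lesssim_MF(\theta_0)$. Summing \eqref{three} and using \eqref{B} gives, for $k\le n$,
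\[
kF(\theta_k)+\|w_k\|^2\lesssim_M\|w_0\|^2+nF(\eta)+\big(1+\max_{l\le n}\|w_l\|\big)F(\theta_0).
\]
Take the maximum over $k$ and apply Young's inequality.

(v) Let $u=u(\theta_0)$, $p=\log(u/\bx)$ and $I=\{i:\bx_i>1/n\}$. The system
\[
v\in V,\qquad v_I=p_I,\qquad v_i\ge\log(nu_i)\quad(i\notin I)
\]
is solved by $v=p$. By (ii) and (H), it has a solution with $\|v\|\lesssim_M\log n$. The point $y=ue^{-v}$ equals $\bx$ on $I$. Off $I$, it satisfies $y_i\le1/n$ and $|\log y_i|\lesssim_M|\log\bx_i|$. Hence $F(\theta_0-v)\le D(\bx,y)\lesssim_M(\log n)/n$. Apply (iv) with $\eta=\theta_0-v$.
\end{proof}

\subsection{A Stability Estimate Uniform in $L$}

Let $F_t(\theta)=D(\bx(t),u(\theta))$ and $f_t=F_t(\theta^t)$. Put $z^t=u(\theta^t+g^t)$ and $r^t=z^t-\bx(t+1)$. The next lemma compares $g^t$ with the increment of $\ell$. It allows a constant offset $v$ on a set $J$ of negligible coordinates.

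\begin{lemma}\label{trap}
There is a constant $\eps_1>0$ with the following property. Let $J$ be an index set and let $v\in V$ vanish off $J$. Assume that $\bx_i(t+1)e^{v_i}\le\bx_i(t)$ for all $i\in J$ and all $t$. Put
\[
\kappa_t=\sum_{i\in J}\bx_i(t)\big(1+|v_i|+|\ell_i(t)|\big).
\]
Suppose that for some $t_0\ge1$,
\begin{equation}\label{entry}
Lf_{t_0}+\dist\big(g^{t_0}-\ell(t_0)+\ell(t_0-1)-v,\,V_0\big)^2+\sum_{t\ge t_0}\big(\|\xi^t\|+L\kappa_t\big)\le\eps_1 .
\end{equation}
Then $g^t$ and $F_{t+1}(\theta^t+g^t)$ are bounded, and $\sum_t\|r^t\|^2<\infty$.
\end{lemma}

\begin{proof}
We define vectors $w^t\in W$ with $w^t\equiv g^t-\ell(t)+\ell(t-1)-v$. Choose $w^{t_0}$ with $\|w^{t_0}\|^2\lesssim\eps_1$, and set
\begin{equation}\label{wrec}
w^{t+1}=w^t-\Lambda\xi^t+g^{t+1}-g^t .
\end{equation}
The energy is
\[
E_t=Lf_t+\tfrac12\|w^t\|^2_{B(\bx(t))}-\nu\|w^t\|^2_{H(u^t)} .
\]
Here the constant $\nu\in(0,\frac18]$ is so small that $E_t\asymp Lf_t+\|w^t\|^2$ whenever $f_t\le1$. We estimate one step under the hypothesis
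\begin{equation}\label{boot}
Lf_t+\|w^t\|^2\le\eps,
\end{equation}
where $\eps\ge\eps_1$ is a small constant.

\emph{1. Changing the subproblem.} Let $p=\log(u^t/\bx(t))$ and $\hat u=\bx(t+1)e^{p+v}$. Put
\[
\omega=\sum_{i\notin J}|\bx_i(t+1)-\bx_i(t)|\,\varphi(p_i)+\sum_{i\in J}(u_i^t-\hat u_i).
\]
All terms are nonnegative. We compare $D(\bx(t+1),\hat u)$ with $f_t$ coordinate by coordinate. Off $J$, use Lemma \ref{path}(ii) and the identity $a=2\max(a,0)-|a|$. On $J$, use $\bx_i(t)\varphi(p_i)=u_i^t-\bx_i(t)(1+p_i)$ and Lemma \ref{inner}(ii). This gives the first of the bounds
\begin{equation}\label{change}
D(\bx(t+1),\hat u)\le(1+2a_t)f_t-\omega+C\kappa_t,\qquad \|\hat u-u^t\|\lesssim\omega+a_t .
\end{equation}
The second follows from \eqref{phi}.

\emph{2. The inner loop.} We apply Lemma \ref{inner} with $\bx=\bx(t+1)$, $\theta_0=\theta^t+g^t$, $w_0=w^t-\Lambda\xi^t$ and $\eta=\theta_0-w_0$. Then $\eta\equiv\log\hat u$ and $w_L=w^{t+1}$. In particular $F(\eta)\le D(\bx,\hat u)$, so $LF(\eta)\lesssim\eps$. By \eqref{smooth}, $F(\theta_0)\lesssim\eps$. By Lemma \ref{inner}(iv), $\|w_l\|+\|r_l\|\lesssim\sqrt\eps$ for all $l\le L$.

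Let $d(w)=\|w\|^2_{H(u(\eta))}$. For small $\eps$, the entries of $u$ on the segment from $\eta$ to $\theta_l$ are within a factor $2$ of those of $u(\eta)$. So $\Delta_l\ge\frac14d(w_l)$ and $\|w^{t+1}\|^2_{H(u^{t+1})}\ge\frac12d(w_L)$. Also, by Lemma \ref{inner}(i),
\[
\sum_{l<L}F(\theta_{l+1})\ge LF(\theta_L)+C^{-1}\sum_{1\le l<L}\|r_l\|^2 .
\]
Summing \eqref{three} over $l<L$ now gives
\begin{equation}\label{sum}
E_{t+1}\le LF(\eta)+\tfrac12\|w_0\|_B^2-\nu\,d(w_0)-\mathcal D+C\sqrt\eps\sum_{l<L}\|r_l\|^2,
\end{equation}
where
\[
\mathcal D=\frac\nu2\sum_{l=0}^Ld(w_l)+\tfrac12\|\delta_0\|^2_{B-H}+C^{-1}\sum_{1\le l<L}\|r_l\|^2 .
\]
For small $\eps$, Lemma \ref{basic}(i) and \eqref{step} give $\|r_0\|\lesssim\|\delta_0\|_B$. Since $\delta_0=w_1-w_0$ and $H=H(u(\eta))+O(\sqrt\eps)$,
\[
\|r_0\|^2\lesssim\|\delta_0\|^2_{B-H}+d(w_0)+d(w_1).
\]
Thus $\mathcal D\gtrsim\sum_{l<L}\|r_l\|^2$. We fix $\eps$ so small that the last term of \eqref{sum} is at most $\mathcal D/2$.

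\emph{3. Closing the induction.} Since $u(\eta)=\Pi_0\hat u$ and $u^t\in\cA_0$, Lemma \ref{basic}(i) and \eqref{change} give $\|u(\eta)-u^t\|\lesssim\omega+a_t$. As $H$ and $B$ are Lipschitz,
\[
\tfrac12\|w_0\|_B^2-\nu\,d(w_0)\le E_t-Lf_t+C(\omega+a_t)\|w^t\|^2+C\|\xi^t\| .
\]
For small $\eps$, the term $C\omega\|w^t\|^2$ is absorbed by the term $-L\omega$ coming from \eqref{change}. Therefore
\[
E_{t+1}+C^{-1}\|r^t\|^2\le(1+Ca_t)E_t+C(\|\xi^t\|+L\kappa_t).
\]
Since $\sum a_t\lesssim1$, we get $E_{t+1}\lesssim\eps_1$ as long as \eqref{boot} has held from $t_0$ to $t$. Also $f_{t+1}\le F(\theta_0)\le1$. If $\eps_1$ is small compared with $\eps$, then \eqref{boot} holds at $t+1$, and hence for all $t\ge t_0$. Summing gives $\sum\|r^t\|^2<\infty$. Finally, \eqref{wrec} shows that $g^t$ is bounded.
\end{proof}

\subsection{Reaching the Stable Regime}

\begin{lemma}\label{reach}
If $C_0$ is large enough, each condition of Theorem \ref{main} implies the hypotheses of Lemma \ref{trap} for some $J$, $v$ and $t_0$.
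\end{lemma}

\begin{proof}
\textbf{Condition (a).} Let $T_0\ge5$ be an integer, to be chosen below. The $N+1$ intervals $[\frac{\log L}{2T},\frac{4\log L}T]$, with $T=9^kT_0$ and $0\le k\le N$, are disjoint. So one of them contains no $s_i$. Fix that $T$, and split the coordinates into
\[
I=\{i:Ts_i<\tfrac12\log L\},\qquad J=\{i:Ts_i>4\log L\}.
\]
Below, $o(1)$ refers to $L\to\infty$ with $T_0$ fixed. It is uniform over all costs that satisfy (a).

\emph{1. The first proximal step.} Since $c\ge0$, we have $F_1(\theta^0-c)\le D(\bx(1),x^0e^{-c})\lesssim1+R$. By Lemma \ref{inner}(i), $F_1$ is at most $M_0$ after $O(1+R)$ sweeps. For large $C_0$, at least $L/2$ sweeps remain. So Lemma \ref{inner}(v) gives $f_1\lesssim(\log L)^2/L$.

Let $p=\log(u^1/\bx(1))$. By \eqref{phi} and Lemma \ref{inner}(ii),
\begin{equation}\label{first}
u_i^1+\bx_i(1)|p_i|\lesssim\bx_i(1)+(\log L)^2/L,\qquad \|p\|\lesssim1+R\lesssim L .
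\end{equation}
For large $L$, the set $I_1=\{i:\bx_i(1)\ge L^{-2/3}\}$ contains $I$. On $I_1$ we have $\varphi(p_i)\le L^{2/3}f_1$, so $p_i=O(1)$. By (H), there is $\tilde p\in V$ that vanishes on $I_1$ and satisfies $\tilde p=p+O(1)$.

\emph{2. Steps $2,\dots,T$.} Let $\eta^t=\ell(t)+t\tilde p$. For $t\le T+1$, Lemma \ref{path}(i) gives $\bx_i(t)\asymp_T\bx_i(1)^t$. Hence, by \eqref{first}, for $2\le t\le T$,
\[
F_t(\eta^t)\le\sum_{i\notin I_1}\bx_i(t)\varphi(t\tilde p_i)\lesssim_T\sum_{i\notin I_1}\Big((u_i^1)^t+\bx_i(1)^t(1+|p_i|)\Big)\lesssim_TL^{-4/3}.
\]
We claim that
\begin{equation}\label{ball}
\theta^t\equiv\eta^t+O_T(1)\quad(0\le t\le T),\qquad f_t\lesssim_T1/L\quad(2\le t\le T).
\end{equation}
The first statement is clear for $t=0,1$. If it holds for $t-2$ and $t-1$, the starting point $2\theta^{t-1}-\theta^{t-2}$ of the next inner loop is $\equiv\eta^t+O_T(1)$. By \eqref{smooth}, $F_t=O_T(1)$ there. Lemma \ref{inner}(iv) with $\eta=\eta^t$ and $n=L$ then gives both statements for $t$.

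\emph{3. Choice of $v$.} Let $t\in\{T-1,T\}$. On $I$ we have $\bx_i(t)\gtrsim L^{-1/2}$, so \eqref{ball} gives $\log(u^t/\bx(t))=o(1)$ on $I$. Again by \eqref{ball},
\[
\log(u^t/\bx(t))-v_0=t\tilde p+O_T(1)\qquad\text{for some }v_0\in V_0 .
\]
Then $v_0=O_T(1)$ on $I$. By (H) we may change $v_0$ by a vector of $V_0$ of size $O_T(1)$ so that it vanishes on $I$. A second use of (H), in $V$, removes the remaining $o(1)$ entries on $I$. We obtain $\pi^t\in V$ with
\[
\pi^t_I=0,\qquad\pi^t=t\tilde p+O_T(1),\qquad\theta^t\equiv\ell(t)+\pi^t+o(1).
\]
Put $v=\pi^T-\pi^{T-1}$. It vanishes off $J$, and $v=p+O_T(1)=O_T(L)$. For $i\in J$ and all $t$, \eqref{first} and $T\ge5$ give
\[
e^{v_i}\,\bx_i(t+1)/\bx_i(t)\lesssim_Tu_i^1\lesssim L^{-4/T}=o(1).
\]
Moreover $\kappa_t\lesssim_TL\cdot L^{-3t/T}$, so $L\sum_{t>T}\kappa_t=o(1)$.

\emph{4. Step $T+1$.} Let $\eta=\ell(T+1)+\pi^T+v$. As in part 2,
\[
F_{T+1}(\eta)\lesssim_T\sum_{i\in J}\big((u_i^1)^{T+1}+L\bx_i(T+1)\big)\lesssim_TL^{-3}.
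\]
By Lemma \ref{path}(iii), $\theta^T+g^T\equiv\eta+O(T^{-2})+o(1)$. By \eqref{smooth} and Lemma \ref{inner}(iv),
\[
\|g^{T+1}-g^T\|^2+Lf_{T+1}\lesssim T^{-4}+o(1),
\]
with a constant that does not depend on $T$. Also $g^T\equiv\ell(T)-\ell(T-1)+v+o(1)$. So for $t_0=T+1$ the left side of \eqref{entry} is $O(1/T_0)+o(1)$. We choose first $T_0$, and then $C_0$, which is a lower bound for $L$, so that this is at most $\eps_1$.

\textbf{Condition (b).} Let $C_1$ be the constant just found, and take $C_0\ge2C_1$. If $L\ge2C_1$, then $L\ge C_1(1+R)$ and we are done. There remain finitely many values $L<2C_1$, and for them $R<2C_1/C_0$.

The points $x^1,x^2,\bx(1),\bx(2)$ depend continuously on $c$. By admissibility they all equal $x^\circ$ at $c=0$. Lemma \ref{path}(iii) gives $\sum_t\|\xi^t\|\lesssim R$. So for large $C_0$, inequality \eqref{entry} holds with $t_0=2$, $J=\emptyset$ and $v=0$.
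\end{proof}

\subsection{The Linear Rate}\label{ratesec}

\begin{proof}[Proof of Theorem \ref{main}]
From now on $c$ and $L$ are fixed, and constants may depend on them. The letter $q$ denotes a number in $(0,1)$ that may be increased finitely many times.

By Lemmas \ref{trap} and \ref{reach}, $g^t$ is bounded and $\sum\|r^t\|^2<\infty$. Hence $u^{t-1}$, $u^t$ and $z^t$ are entrywise comparable up to constant factors. By Lemmas \ref{basic} and \ref{lin},
\begin{equation}\label{back}
\|x^{t+1}-z^t\|+\|u^{t+1}-z^t\|\lesssim\|r^t\| .
\end{equation}
So all these sequences tend to $x^*$. Put
\[
\rho^t=u^t-x^*,\qquad\zeta_t=\sum_{i:\,x_i^*=0}u_i^t\lesssim\|\rho^t\|,\qquad d_t=\|g^t\|^2_{H(u^t)} .
\]

\emph{1. Linearizing $L$ sweeps.} Let $H_*=H(x^*)$, $K=K(x^*)$ and $\chi(a)=\sum_{l<L}(1-a)^l$. To first order, a sweep adds $-Kr$ to $\theta$ and replaces the residual $r$ by $(I-H_*K)r$. Therefore
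\begin{equation}\label{total}
g^{t+1}-g^t=-K_*r^t+O(\|r^t\|^2+q^t),\qquad K_*=K^{1/2}\chi(K^{1/2}H_*K^{1/2})K^{1/2}.
\end{equation}
We have $0\preceq K^{1/2}H_*K^{1/2}\preceq I$, while $\chi\ge1$ and $a\chi(a)\le1$ on $[0,1]$. So $K_*$ is positive semidefinite with range $W$, and $K_*H_*K_*\preceq K_*$. Let $B_*$ be its inverse on $W$.

\emph{2. An energy identity.} Let $s'$ satisfy $\ip{s'}{x^*}=0$. Let $\tilde w^t\in W$ satisfy $\tilde w^t\equiv g^t+s'$ and $\tilde w^{t+1}-\tilde w^t=g^{t+1}-g^t$. Put
\[
G_t=D(x^*,u^t)+\tfrac12\|\tilde w^t\|^2_{B_*}.
\]
Taylor's formula gives
\[
D(x^*,z^t)-D(x^*,u^t)=\ip{z^t-x^*}{g^t}-d_t'=-\ip{s'}{z^t}+\ip{r^t}{\tilde w^t}-d_t',
\]
with $0\le d_t'\lesssim d_t$. It also gives $D(x^*,u^{t+1})-D(x^*,z^t)=O(\|r^t\|^2)$. Together with \eqref{total},
\begin{equation}\label{G}
G_t-G_{t+1}=\ip{s'}{z^t}+d_t'+O(\|r^t\|^2+q^t).
\end{equation}
Take $s'=s$ and $\tilde w^t=\Lambda(s-c)+g^t+c$. Summing \eqref{G} and using Lemma \ref{path}(iv) gives $\sum_t\zeta_t<\infty$.

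\emph{3. Contraction of the residual.} Since $g^t\equiv\log(u^t/u^{t-1})$, the definition of $H$ gives
\begin{equation}\label{d}
\|g^t\|^2_{H_*}\lesssim\|\rho^t\|^2+\|\rho^{t-1}\|^2,\qquad d_t\lesssim\|\rho^t\|^2+\|\rho^{t-1}\|^2+\zeta_t .
\end{equation}
By Lemma \ref{basic}(ii), $z^t=2u^t-u^{t-1}+O(d_t)$. With \eqref{total}, this yields
\begin{equation}\label{rec}
\rho^{t+1}=(I-H_*K_*)(2\rho^t-\rho^{t-1})+O(\|\rho^t\|^2+\|\rho^{t-1}\|^2+\zeta_t+q^t).
\end{equation}

Split $W=W_0\oplus W_1$ into the kernel and the range of $\hat H=P_WH_*|_W$, and let $y^t$ be the orthogonal projection of $\rho^t$ onto $W_1$. Each $w\in W_0$ is congruent modulo $V_0$ to a vector that vanishes on the support of $x^*$. Since $\rho^t\perp V_0$, we get $P_W\rho^t=y^t+O(\zeta_t)$. By Lemma \ref{basic}(i), $\|\rho^t\|\lesssim\|y^t\|+\zeta_t+q^t$.

The map $\hat HK_*$ on $W$ is self-adjoint for $\ip\cdot{K_*\cdot}$, with spectrum in $[0,1]$ and range $W_1$. So $I-\hat HK_*$ preserves $W_1$, and its eigenvalues $\mu$ there lie in $[0,1)$. The roots of $z^2-2\mu z+\mu$ have modulus $\sqrt\mu<1$. Hence the linear part of \eqref{rec}, projected onto $W_1$, is a strict contraction of the pair $(y^t,y^{t-1})$ in a suitable norm. Let $\alpha_t$ be that norm of the pair. Since $\alpha_t\to0$, for large $t$ we have
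\begin{equation}\label{alpha}
\alpha_{t+1}\le q\alpha_t+C(\zeta_t+q^t),\qquad\|\rho^t\|+\|\rho^{t-1}\|+\|r^t\|\lesssim\alpha_t+\zeta_t+q^t .
\end{equation}
So $\alpha_t$, $\|\rho^t\|$ and $\|r^t\|$ are summable, and $g^t$ has a limit $g^\infty$.

\emph{4. The limiting slack.} The sequence $-t^{-1}\log u^t$ is bounded. Each of its limit points $s'$ satisfies $s'\equiv-g^\infty$ and $s'\ge0$, and vanishes on the support of $x^*$. The number $\ip{s'}{u^t}=-\ip{g^\infty}{\rho^t}$ is therefore the same for all limit points $s'$.

Along a subsequence that converges to $s'$, this number equals $\sum_is_i'e^{-t(s_i'+o(1))}$, which decays exponentially. Every subsequence has a further subsequence of this kind. Hence $\limsup_t\ip{s'}{u^t}^{1/t}<1$. Fixing one limit point $s'$, we obtain
\[
\ip{s'}{u^t}+\ip{s'}{z^t}\lesssim q^t .
\]

\emph{5. Decay of the vanishing coordinates.} Use \eqref{G} with this $s'$ and with $\tilde w^t=g^t-g^\infty$. Then $G_t\to0$ and $\zeta_t\le G_t$. Since $H_*s'=0$, we have $\|\tilde w^t\|_{H_*}=\|g^t\|_{H_*}$. By \eqref{d} and the Lipschitz continuity of $H$,
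\[
d_t\le2\|s'\|^2_{H(u^t)}+2\|\tilde w^t\|^2_{H(u^t)}\lesssim q^t+\|\rho^t\|^2+\|\rho^{t-1}\|^2+\|\rho^t\|G_t .
\]
By \eqref{alpha}, $\sum_{t\ge n}\alpha_t^2\lesssim\alpha_n^2+q^n+\sum_{t\ge n}\zeta_t^2$ for large $n$. Also $\zeta_t^2\lesssim\|\rho^t\|G_t$. Summing \eqref{G} from any index $\ge n$ to infinity therefore gives
\[
\sup_{t\ge n}G_t\lesssim\alpha_n^2+q^n+\Big(\sum_{t\ge n}\|\rho^t\|\Big)\sup_{t\ge n}G_t .
\]
For large $n$ the last term can be absorbed, so $\zeta_n\le G_n\lesssim\alpha_n^2+q^n$. Inserting this into \eqref{alpha} gives
\[
\alpha_{n+1}\le(q+C\alpha_n)\alpha_n+Cq^n .
\]
As $\alpha_n\to0$, it decays geometrically. So do $\zeta_n$, $\|\rho^n\|$ and $\|r^n\|$. The theorem follows from \eqref{back}.
\end{proof}

\section{Proof of Proposition \ref{neg}}

Take $N=3n+1$ coordinates, forming three groups $I_0,I_1,I_2$ of size $n$ and one extra coordinate $o$. Block $j$ requires $\sum_ix_i=N$, and requires $x$ to be constant on $I_j\cup\{o\}$ and on each of the other two groups. Then $\cX=\{\one\}$, so all blocks are regular. Let $x^0=\one$.

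Modulo constant vectors, $\Pi_j$ acts on $\log x$ as the linear map $P_j$ that averages over these three sets. So, modulo constant vectors, \eqref{alg} becomes
\[
\log x^{t+1}=(P_2P_1P_0)^L(2\log x^t-\log x^{t-1}),\qquad\log x^0=0,\quad\log x^{-1}:=c/\beta .
\]

For large $n$, the equation $(n+1)\lambda^3=n+\lambda^2$ has a root $\lambda=e^{2\pi\mathrm i/3}+O(1/n)$. Let $f$ equal $\lambda^{j+1}$ on $I_j$ and $\lambda^3$ at $o$. The three averaging steps produce the values $\lambda^4,\lambda^5,\lambda^6$ in turn, so $P_2P_1P_0f=\lambda^3f$. Thus $f$ is an eigenvector of $(P_2P_1P_0)^L$ with eigenvalue
\[
\mu=\lambda^{3L}=1+L(e^{4\pi\mathrm i/3}-1)/n+O_L(n^{-2}).
\]
The roots of $z^2-2\mu z+\mu$ are
\[
z_\pm=1\pm\sqrt{L(e^{4\pi\mathrm i/3}-1)/n}+O_L(1/n).
\]
The square root has nonzero real part. So for large $n$, $\mu$ is not real and we can label the roots so that $|z_+|>1>|z_-|$.

Let $c=\operatorname{Re}f+2\cdot\one$, which is nonnegative for large $n$. Modulo constant vectors,
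\[
\log x^t=-\frac1\beta\operatorname{Re}\Big(\mu\,\frac{z_+^t-z_-^t}{z_+-z_-}\,f\Big).
\]
The vectors $f$, $\bar f$ and $\one$ are linearly independent, being eigenvectors for distinct eigenvalues. Hence $\max_i\log x_i^t-\min_i\log x_i^t\to\infty$ for every $\beta>0$. Since $\sum_ix_i^t=N$, it follows that $\min_ix_i^t\to0$, and $\one$ is not a limit point. \qed

\medskip
The feasible set in this example is a single point. Taking its product with any other instance with three regular blocks gives an example with a larger feasible set, because the iteration acts on the two factors separately.

\end{document}
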